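# A Gap in the Speed of Fixed-Point Iteration towards Rational Values on Initialised Linear Hybrid Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many iterations of a fixed point of the quantitative $\mu$-calculus are needed to obtain $m$ bits of its value on an initialised linear hybrid system with rational constants. Inner fixed points are allowed and are evaluated exactly in each iteration. If the value is rational, the number of iterations is bounded, or lies between a linear and a polynomial function of $m$, or is exponential in $m$. Given the value, the case can be determined in exponential time. The growth rates $m^r$ for rational $r\ge1$ and $2^{rm}$ for rational $r>0$ all occur. Rationality of the value cannot be dropped: for every rational $\gamma\in(0,1)$ there is a system with integer constants on which the value is $(\sqrt5-1)/2$ and $2^{\Theta(m^\gamma)}$ iterations are needed.

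## 1. Introduction

A hybrid system combines a finite control graph with real variables that change over time. Many questions about such a system have a number as their answer, for example the largest safety margin that a controller can maintain. The quantitative $\mu$-calculus $Q\mu$ [FGK10] expresses such questions by fixed points. Fischer and Kaiser [FK12] showed that its values can be approximated on initialised linear hybrid systems. Their algorithm solves a game. The most direct way to evaluate a fixed point, however, is to iterate its defining formula.

For the classical $\mu$-calculus this iteration stops, because the systems have a finite bisimulation [AD94, HKPV98]. For $Q\mu$ it need not stop. A player may have to use ever smaller delays, as seen in [CHR02] and [FK12, Example 5.5]. If she must fit $n$ delays into one time unit, the $n$-th iterate can have error $1/n$. If an opponent can make her halve an interval $n$ times, the error can be $2^{-n}$. Thus $m$ bits cost exponentially many iterations in the first case and linearly many in the second. What lies in between?

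We show that the answer depends on the arithmetic nature of the limit. If the limit is rational, there is nothing between polynomial and exponential cost. More precisely, on a system with $M$ variables, an error that decays faster than every power of $n$ is automatically at most $2^{-\Omega(n^{1/M})}$. There is also nothing between bounded and linear cost, and we can decide which case applies. For irrational limits the first gap disappears, even if all constants of the system are integers.

The closest results we know concern discrete counters. Colcombet, Daviaud and Zuleger [CDZ14] proved that terminating size-change systems have worst-case running time $\Theta(N^r)$ for a rational $r$. Leroux [Ler18] proved a polynomial–exponential dichotomy for vector addition systems with states. Both models have one player, whereas here two players choose real numbers under a parity condition. For weighted timed games, value iteration is known to approximate the value under divergence assumptions [BMR21], which gives upper bounds on the number of iterations. We know of no earlier classification of the speeds that occur in timed or hybrid systems.

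Our main tool is a game in which one player distributes integer budgets over the arcs between the fractional parts of the clocks. Its rules survive any superadditive change of scale. We use this to turn one sufficiently long strategy into strategies of every length with polynomial budgets.

Several other ingredients are borrowed. The decision procedure uses chains of links as in size-change termination [LJB01] and the heavy–light distinction of [ST83]. It passes from finite to bounded chains through finite-memory strategies, as in [BDG+19, EFK21]. Our examples use max-plus automata with fractional exponents, a phenomenon found in [CDZ14], and Miller's idea of storing a counter in an irrational rotation [Mil00]. Miller's automata contain an irrational constant, while in our systems the players have to enforce the angle.

**Organisation.** Section 2 gives the definitions and states the results. Section 3 describes the iterates by games, and Section 4 replaces real delays by budgets. Section 5 establishes the gaps and reduces the decision problem to a finite game. Section 6 constructs the examples. The reductions are
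$$\text{iterates}\ \leadsto\ \text{games with $n$ rounds}\ \leadsto\ \text{budget games}\ \leadsto\ \text{link game}.$$

## 2. Hybrid Systems and Approximants

We use the model of [FK12]. A *linear hybrid system* $\mathcal K$ has variables $y_1,\dots,y_M$, where $M\ge1$, and a finite graph of locations. Each location $v$ has rates $\delta_i(v)$ and predicate values $P_j(v)$. Each edge carries finitely many labels $(I,\overline C,R)$, consisting of an interval of delays, a product of intervals and a set of variables.

A label can be used from the state $(v,\overline y)$ if $\overline y\in\overline C$. A real delay $t\in I$ is then chosen, each $y_i$ grows by $\delta_i(v)t$, and the variables in $R$ are reset to $0$. The system is *initialised* if a variable is reset whenever its rate changes. Throughout, rates are rational, and endpoints and predicate values are rational or $\pm\infty$. Numbers in inputs are written in binary.

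Formulae of $Q\mu$ are built from predicates, system variables and fixed-point variables, and denote functions from states to $\mathbb R\cup\{\pm\infty\}$. The connectives $\neg,\wedge,\vee$ are change of sign, minimum and maximum. The modalities $\Diamond$ and $\Box$ take the supremum and infimum over successors. The operators $\mu$ and $\nu$ give least and greatest fixed points.

**Definition 2.1.** An *instance* consists of an initialised system $\mathcal K$, a state $s_0=(v_0,\overline0)$, and a closed formula $\psi$ of the form $\nu X.\varphi$ or $\mu X.\varphi$. Let $f_0=\infty$ for $\nu$ and $f_0=-\infty$ for $\mu$. Let $f_{n+1}$ be the meaning of $\varphi$ when $X$ denotes $f_n$. We write $a_n=f_n(s_0)$, and $a$ for the value of $\psi$ at $s_0$. If $a$ is finite, we put
$$T(m)=\min\{n: |a_n-a|\le 2^{-m}\}.$$

The formula $\varphi$ may contain further fixed points, with any alternation. Constants in asymptotic notation depend on the instance.

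**Example 2.2.** Take two locations $v_0,v_1$ and two variables of rate $1$. The edge from $v_0$ to $v_1$ allows delays in $[0,1]$. The edge back takes no time, requires $y_1\le1$ and resets $y_2$. For $\psi=\nu X.\Diamond(y_2\wedge\Diamond X)$, the number $a_n$ is the largest possible minimum of $n$ delays with sum at most $1$. Hence $a_n=1/n$, $a=0$ and $T(m)=2^m$.

Our main result is the following.

**Theorem 2.3.** *For every instance whose value $a$ is rational, exactly one of the following holds.*

1. *Finite type: $a_n=a$ for some $n$.*
2. *Polynomial type: $T(m)=\Omega(m)$ and $T(m)=O(m^M)$.*
3. *Exponential type: $T(m)=2^{\Omega(m)}$ and $T(m)=O(2^{Mm})$.*

*Given the instance and $a$, the type can be computed in exponential time. Distinguishing the last two types is EXPTIME-hard.*

The next two theorems use one fixed formula without inner fixed points. Their systems have integer constants and all rates equal to $1$.

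**Theorem 2.4.** *For every rational $r\ge1$ there is an instance with $a=0$ and $T(m)=\Theta(m^r)$. For every rational $r>0$ there is an instance with $a=0$ and $T(m)=\Theta(2^{rm})$.*

**Theorem 2.5.** *For every rational $\gamma\in(0,1)$ there is an instance with $a=(\sqrt5-1)/2$ and $T(m)=2^{\Theta(m^\gamma)}$.*

## 3. Interval Games and Regions

In this section we describe $a_n$ as the value of a game and record how moves affect the fractional parts of the clocks. Passing from $\mu X.\varphi$ to $\nu X.\neg\varphi[\neg X/X]$ changes the sign of $a$ and of every $a_n$. We therefore assume that $\psi=\nu X.\varphi$, in negation normal form.

Let $\mathcal G$ be the model-checking game of [FK12, Section 3.1]. Its positions are pairs of a subformula and a location. Player 0 (she) maximises and moves at $\vee$ and $\Diamond$. Player 1 (he) minimises and moves at $\wedge$ and $\Box$. A play ending at a literal pays the value of that literal, and a player who is stuck at a modality receives the worst payoff. An infinite play pays $\infty$ if the least priority seen infinitely often is even, and $-\infty$ otherwise. By [FK12, Theorem 3.5], the value of such a game equals the value of its formula.

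We call the positions $(X,v)$ *checkpoints*. We may give them priority $0$ and start at $(X,v_0)$. A *round* lasts from one checkpoint to the next. Let $\mathcal G_n$ be the game that stops with payoff $\infty$ once $n$ rounds are complete. It is the model-checking game of the $n$-fold unfolding of $\varphi$, so its value is $a_n$. In particular, $a_0\ge a_1\ge\dots\ge a$.

### 3.1. A Normal Form

Fix a rational threshold $r$. We simplify the game as in [FK12, Section 4]. From now on, $y_i$ denotes the time since the last reset of the $i$-th variable. Since $\mathcal K$ is initialised, the original variable equals $\delta_i(v)y_i$, so constraints remain interval constraints.

Subtract $r$ from all payoffs. Change the unit of time so that all finite endpoints and all zeros of non-constant payoffs are integers. Let $K\ge1$ bound the absolute values of these integers. Every terminal payoff is now a constant or has the form $b(y_i-p)$ with $p\in\mathbb Z$.

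Next, add a clock $z=y_k$, where $k=M+1$, which is $0$ between system moves. Break each system move into pieces. The mover selects a label whose constraint holds, adds $1$ to all clocks any number of times, and then adds some $t\in[0,1)$. If the additions never stop, or if $z\notin I$ at the end, the mover receives the worst payoff. Otherwise $z$ and the variables in $R$ are reset. These rules can be expressed with guards and with new priorities larger than the old ones, and they change no values.

Put $y_0=0$, and write $\{x\}$ for the fractional part of $x$. Two states lie in the same *region* if they have the same position, the same numbers $\min(\lfloor y_i\rfloor,K+1)$, and the same weak order of $\{y_0\},\dots,\{y_k\}$. This equivalence is a bisimulation [AD94] and preserves the signs of payoffs.

**Lemma 3.1.** *If $a$ is finite, then $T(m)=O(2^{Mm})$.*

*Proof.* Choose $r\in2^{-m}\mathbb Z$ with $a<r\le a+2^{-m}$. We can take $K=O(2^m)$, so there are $O(2^{Mm})$ regions at checkpoints. Let $W_n$ be the set of checkpoint states from which Player 0 can secure an original payoff of at least $r$ in $\mathcal G_n$. These sets are decreasing unions of regions, so $W_n=W_{n+1}$ for some $n=O(2^{Mm})$.

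From such a $W_n$ she can play round after round without leaving $W_n$, and thus secure $r$ in $\mathcal G$. Since $a<r$, we have $s_0\notin W_n$. Hence $a_n\le r$. ∎

Until the end of Section 5, we assume that $a$ is rational and use the normal form for $r=a$. We thus have $a=0$ and $a_n\ge0$.

### 3.2. Arcs

For a pair $e=(i,j)$ in $A=\{0,\dots,k\}^2$, let $\lambda_e=\{y_i-y_j\}$. This is the length of an arc between two of the points $\{y_i\}$ on the circle $\mathbb R/\mathbb Z$. Primes denote values after a move.

Consider the choice of $t\in[0,1)$. The numbers $\{-y_1\},\dots,\{-y_k\}$ include $0$, because $z$ is an integer at this moment. They cut $[0,1)$ into points and open intervals, which we call *cells*. The region determines the order of the cells and the region reached from each. We let the mover choose a cell first. If it is open, the mover then chooses $t$ at a separate *insertion node*, given by the region and the cell.

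We obtain a finite graph of terminal nodes, choice nodes and insertion nodes, with an initial node $u_0$.

**Choice nodes.** Each outgoing edge has a map $\pi:A\to A$ such that $\lambda'_e=\lambda_{\pi(e)}$. For a reset, $\pi$ replaces the reset indices by $0$. For the point cell $\{-y_h\}$, it replaces $0$ by $h$. In all other cases it is the identity.

**Insertion nodes.** Let the cell be $(t_0,t_1)$, where $t_0\equiv-y_g$ and $t_1\equiv-y_h$ modulo $1$ and $g,h\ge1$. For $i,j\ge1$, call $e=(i,0)$ *rising* and $f=(0,j)$ *falling*. All other pairs are *unchanged* and keep their lengths. Put $\bar e=(i,g)$, $\bar f=(h,j)$ and $ef=(i,j)$. Then
$$\lambda'_e(t)=\lambda_{\bar e}+(t-t_0),\qquad \lambda'_f(t)=\lambda_{\bar f}+(t_1-t).\tag{1}$$
The sum $\lambda'_e+\lambda'_f$ is positive and independent of $t$. It equals $\lambda_{ef}$ or $\lambda_{ef}+1$. In the first case we call $(e,f)$ *tight*. This happens exactly when $\{y'_i\}<\{y'_j\}$, so it depends only on the node.

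**Terminal nodes.** By the form of the payoffs, we can put each terminal node into one of three classes. At a *good* node, the payoff is at least a positive constant. At a *bad* node, it is at most $0$. At a *critical* node, it equals $b\lambda_e$ for a fixed pair $e$ and a constant $b>0$. Let $\beta\ge1$ bound all these constants $b$.

## 4. Budget Games

We now replace the clocks by integers. An entry $d(e)$ will stand for the promise that the arc $e$ has room for $d(e)$ small units.

**Definition 4.1.** A position of the *budget game* is a node $u$ together with a budget $d:A\to\mathbb N$. The moves are as follows.

- At a choice node, its owner selects an edge. Player 0 then picks $d'$ with $d'(e)\le d(\pi(e))$ for all $e$.
- At an insertion node of Player 0, she picks $d'$ with $d'(e)\le d(e)$ for unchanged $e$, and $d'(e)+d'(f)\le d(ef)$ for tight $(e,f)$.
- At an insertion node of Player 1, she offers a non-empty list $d_1,\dots,d_l$, and he selects one item as the new budget. The list must satisfy
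$$\begin{aligned}
d_j(e)&\le d(e)&&\text{for unchanged $e$ and all $j$},\\
d_1(e)&\le d(\bar e)&&\text{for rising $e$},\\
d_l(f)&\le d(\bar f)&&\text{for falling $f$},\\
d_{j+1}(e)+d_j(f)&\le d(ef)&&\text{for tight $(e,f)$ and $j<l$}.
\end{aligned}$$

Player 0 wins at good nodes and loses at bad nodes. She wins at a critical node with pair $e$ exactly if $d(e)\ge1$. Infinite plays are decided by the priorities. In the game $\mathcal B_n(N)$, all entries must be at most $N$, and she also wins once $n$ rounds are complete.

Every inequality above bounds one new entry, or the sum of two new entries, by one old entry. In particular, a larger budget never hurts Player 0.

**Lemma 4.2.** *Let $\sigma$ be a strategy of Player 0 in $\mathcal G_n$ from a state $s$, all of whose plays pay more than $\beta/N$. Then she wins $\mathcal B_n(N)$ from the node of $s$ with budget $\lfloor N\lambda(s)\rfloor$. She can do so in such a way that each play is the image of a play of $\sigma$ under $\lambda\mapsto\lfloor N\lambda\rfloor$.*

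*Proof.* She maintains a play of $\sigma$ with $d=\lfloor N\lambda\rfloor$. This is legal at choice nodes. It is legal at her insertion nodes because $\lfloor x\rfloor+\lfloor x'\rfloor\le\lfloor x+x'\rfloor$.

At an insertion node of Player 1, the map $t\mapsto\lfloor N\lambda'(t)\rfloor$ has finitely many discontinuities in $(t_0,t_1)$. She lists, in order, its values at these points and on the open intervals into which they cut the cell. Rising entries are right-continuous in $t$, and falling entries are left-continuous. By (1), we get $d_1(e)=d(\bar e)$ and $d_l(f)=d(\bar f)$.

Of two consecutive items, one belongs to a point $t$. By the same one-sided continuity, for tight $(e,f)$,
$$d_{j+1}(e)+d_j(f)=\lfloor N\lambda'_e(t)\rfloor+\lfloor N\lambda'_f(t)\rfloor\le d(ef).$$
When Player 1 selects an item, she extends the play of $\sigma$ by any $t$ belonging to it.

No bad node is reached. At a critical node, $b\lambda_e>\beta/N$ gives $d(e)\ge1$. Infinite plays have the same priorities in both games. ∎

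**Lemma 4.3.** *There is a constant $c>0$ such that, for all $n$ and $N\ge1$, if Player 0 wins $\mathcal B_n(N)$ from $(u_0,0)$, then $a_n\ge c/N$.*

*Proof.* Let $\varepsilon=1/(2N+1)$. While playing $\mathcal G_n$, she maintains a play of her budget strategy such that
$$\lambda_e>\varepsilon d(e)\quad\text{whenever } d(e)>0.$$
Choice nodes and unchanged pairs preserve this invariant.

At an insertion node, let $e$ be rising and $f$ falling. Let $x,x'\in\{0,\dots,N\}$, with $x+x'\le d(ef)$ if $(e,f)$ is tight. Then
$$\lambda'_e+\lambda'_f>\varepsilon(x+x').\tag{2}$$
This is clear if $x+x'=0$. If $(e,f)$ is not tight, the left side is at least $1$. In the remaining case, (2) follows from the invariant for $ef$.

At her own insertion node, she needs a $t$ with $\lambda'_e(t)>\varepsilon d'(e)$ for all rising and falling $e$. Read (1) as defining affine functions of $t\in\mathbb R$. Rising pairs give strict lower bounds on $t$, and falling pairs give strict upper bounds. By (2), every lower bound is below every upper bound, so a solution exists. The pairs $(g,0)$ and $(0,h)$ force it into $(t_0,t_1)$.

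Now suppose that Player 1 chooses $t$, and that her budget strategy offers $d_1,\dots,d_l$. Take the largest $j$ such that $\lambda'_e(t)>\varepsilon d_j(e)$ for all rising $e$. By (1), the index $1$ qualifies. We claim that $\lambda'_f(t)>\varepsilon d_j(f)$ for all falling $f$. If $j=l$, this again follows from (1). If $j<l$, some rising $e$ has $\lambda'_e(t)\le\varepsilon d_{j+1}(e)$, and we apply (2) with $x=d_{j+1}(e)$ and $x'=d_j(f)$. She continues the budget play with $d_j$.

A critical node therefore pays more than $b\varepsilon$. Every other outcome is at least a positive constant. ∎

## 5. Stable Sets of Budgets

In this section we show how a strategy for a limited number of rounds can be reused. We measure entries on two coarse scales. The first is $\mathrm{sgn}(x)=\min(x,1)$. The second is the *level* $\mathrm{lev}(x)$, the number of binary digits of $x$, with $\mathrm{lev}(0)=0$. For either scale $\chi$, the *profile* of $(u,d)$ is $(u,\chi\circ d)$.

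**Definition 5.1.** A set $\Pi$ of profiles at checkpoints is *stable* if it contains $(u_0,0)$ and there is an $N\ge1$ with the following property. Every member of $\Pi$ is the profile of some position, its *representative*, from which Player 0 wins $\mathcal B_1(N)$ in such a way that every play completing the round ends with a profile in $\Pi$.

### 5.1. Finding and Inflating Stable Sets

**Lemma 5.2.**

*(a) If $a_n>0$ for all $n$, there is a stable set for $\mathrm{sgn}$.*

*(b) There is a constant $C_0$ such that, if $a_n>\beta/N$ for some $N\ge2$ and some $n\ge C_0(\log N)^M$, then there is a stable set for $\mathrm{lev}$.*

*Proof.* (a) Let $\Pi_j$ consist of the profiles of the checkpoint positions from which she wins $\mathcal B_j(N)$ for some $N$. These finite sets decrease, and they contain $(u_0,0)$ by Lemma 4.2. Choose $j$ with $\Pi_j=\Pi_{j+1}$. For each member, choose a position with a winning strategy for $j+1$ rounds, and take the largest of the bounds $N$ involved. The first rounds of these strategies show that $\Pi_j$ is stable.

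(b) Give each checkpoint state the profile of its budget $\lfloor N\lambda\rfloor$. We first count these profiles. Since $z=0$, the points $\{y_i\}$ cut the circle into at most $M+1$ gaps. Assign to a gap of length $x$ the level $\mathrm{lev}\lfloor Nx\rfloor$. The region determines which gaps add up to each $\lambda_e$, and $\mathrm{lev}\lfloor N\lambda_e\rfloor$ differs by $O(1)$ from the largest of their levels. The longest gap has length at least $1/(M+1)$ and so has $O(1)$ possible levels. Each other gap has $O(\log N)$ possible levels. Hence there are fewer than $C_0(\log N)^M$ profiles, for a suitable $C_0$.

Let $W_j$ be the set of checkpoint states from which she can make every play of $\mathcal G_j$ pay more than $\beta/N$. Let $\Pi_j$ be the set of their profiles. These sets decrease, so $\Pi_j=\Pi_{j+1}$ for some $j<n$. This set contains $(u_0,0)$ because $s_0\in W_n$. Each of its members comes from a state in $W_{j+1}$, and from that state her strategy completes the first round only in $W_j$. By Lemma 4.2, $\Pi_j$ is stable. ∎

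A stable set does not by itself give a strategy for many rounds, since the representative needed next may exceed the budget that she has left. The next lemma pays for these exchanges.

**Lemma 5.3.** *If there is a stable set for $\mathrm{sgn}$, then $a_n\ge2^{-O(n)}$. If there is one for $\mathrm{lev}$, then $a_n\ge n^{-O(1)}$.*

*Proof.* Let $N$ be as in Definition 5.1, and fix $n$. We construct functions $\Phi_0,\dots,\Phi_n:\{0,\dots,N\}\to\mathbb N$ that vanish exactly at $0$ and satisfy
$$\Phi_j(x)+\Phi_j(x')\le\Phi_j(x+x')\quad\text{if }x+x'\le N,\tag{3}$$
$$\Phi_{j-1}(x)\le\Phi_j(x')\quad\text{if }\chi(x)=\chi(x').\tag{4}$$

For $\mathrm{sgn}$, take $\Phi_j(x)=N^jx$. For $\mathrm{lev}$, put $H=(n+1)N$ and
$$\Phi_j(x)=H^{\mathrm{lev}(x)}(jN+x)\qquad(x\ge1).$$
Here (4) is immediate. For (3), let $x\ge x'\ge1$ and $i=\mathrm{lev}(x+x')$. Since $x'\le(x+x')/2$, its level is less than $i$. Therefore
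$$\Phi_j(x')\le H^{i-1}\cdot H=H^i,\qquad \Phi_j(x)\le H^i(jN+x)\le\Phi_j(x+x')-H^i.$$

By (3), each $\Phi_j$ is monotone and preserves all inequalities of Definition 4.1. It also preserves wins at critical nodes. When $j$ rounds remain, Player 0 uses the one-round strategy of a representative, with $\Phi_j$ applied to all entries. She starts with the representative $(u_0,0)$.

If the round is completed, her budget is $\Phi_j\circ d'$ for some $d'$ whose profile lies in $\Pi$. Let $d$ be the budget of the representative of that profile. By (4), she holds at least $\Phi_{j-1}\circ d$ and can continue.

She thus wins $n$ rounds with entries at most $N^{n+1}$ in the first case, and at most $H^{\mathrm{lev}(N)+1}$ in the second. Since $N$ does not depend on $n$, Lemma 4.3 gives both bounds. ∎

### 5.2. The Link Game

To decide which stable sets exist, we remove the numbers altogether. The *link game* is played like the budget game, without a bound on the number of rounds, but Player 0 announces only the supports $\{e:d(e)>0\}$. It starts at $u_0$ with empty support.

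Each inequality of Definition 4.1 is replaced by the following rule. If an entry on its left side is in the announced support, then the entry on its right side must be in the old support. A *link* is then drawn from the old entry to the new one. If the left side has two entries and both are supported, the two links are *split links*, and Player 0 declares one of them *light*. At an insertion node of Player 1, only the links into the selected item become part of the play. A *chain* is a path of links along a play, starting at any time.

We consider three requirements on a play.

- **(W1)** Player 0 wins it by the terminal rule or by the priorities.
- **(W2)** If it has only finitely many rounds, no chain has infinitely many split links.
- **(W3)** No chain has infinitely many light links.

This game has a finite arena of exponential size. To see this, let Player 0 reveal a list item by item, together with her declarations. Once she has revealed item $j+1$, or announced that item $j$ is the last, Player 1 may select item $j$. He must do so if it is the last. She loses if the list never ends. It suffices to store three consecutive supports and their declarations, for which there are $2^{O(k^2)}$ possibilities.

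A nondeterministic Büchi automaton with polynomially many states recognises the violations of each requirement, by guessing a priority or a chain. A Büchi automaton with $h$ states has an equivalent deterministic parity automaton with $2^{O(h\log h)}$ states and $O(h)$ priorities [Pit07]. For any conjunction of the requirements, we thus obtain a parity game of exponential size with polynomially many priorities. It can be solved in exponential time, and its positional strategies give finite-memory strategies in the link game.

**Lemma 5.4.**

*(a) Player 0 can enforce (W1) and (W2) if and only if $a_n>0$ for all $n$.*

*(b) She can enforce (W1), (W2) and (W3) if and only if $a_n\ge n^{-O(1)}$.*

*Proof.* Suppose first that the condition on $a_n$ holds. Lemma 5.2 gives a stable set for $\mathrm{sgn}$ in (a). In (b) it gives one for $\mathrm{lev}$, if we take $n$ large and $N$ polynomial in $n$.

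She plays the one-round strategies of the representatives in succession. She announces their supports and declares the link to the smaller summand light, breaking ties arbitrarily. Passing to a representative preserves the support, so this is legal, and (W1) holds. Within a round, entries do not increase along a chain, and they decrease at split links. This gives (W2). In (b), levels do not increase along a chain, even from one round to the next, and they decrease at light links. This gives (W3).

Conversely, fix a finite-memory winning strategy. Let $L$ be the number of triples consisting of a position, a memory state and a pair in $A$. If a chain had more than $L$ split links within one round, it would repeat a triple with a split link in between. Repeating that part of the play forever would violate (W2). In (b), the same argument shows that no chain has more than $L$ light links in total.

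Fix $n$, and cut all plays of the strategy after $n$ rounds. For a history and a pair $e$ in its final support, consider all chains that start there, in all continuations consistent with the strategy. Let $p$ be their largest number of split links and $q$ their largest number of light links. Then $p\le nL$, and in (b) also $q\le L$. With $H=nL+1$, put
$$d(e)=2^p\ \text{ in (a)},\qquad d(e)=(p+1)H^q\ \text{ in (b)},$$
and let $d$ vanish outside the support.

Neither $p$ nor $q$ increases along a link, so we only have to check inequalities with two supported summands. Let $p,q$ belong to the right side. In (a), both summands are at most $2^{p-1}$. In (b), the light one is at most $H\cdot H^{q-1}$ and the other is at most $pH^q$.

She therefore wins $\mathcal B_n(2^{nL})$ in (a) and $\mathcal B_n(H^{L+1})$ in (b). Lemma 4.3 completes the proof. ∎

## 6. Token Games

In this section we prove Theorems 2.4 and 2.5. All examples use the formula
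$$\psi^*=\nu X.\big((P_0\wedge\Diamond X)\vee(P_1\wedge\Box X)\vee(P_2\wedge y_1)\vee P_3\big).$$
The predicates take the values $\pm\infty$, and at most one equals $\infty$ at each location. A location thus belongs to one of the players, or is terminal with payoff $y_1$, $\infty$ or $-\infty$. The number $a$ is the value of this game when infinite plays pay $\infty$. The number $a_n$ is its value when every play that has not ended in fewer than $n$ moves pays $\infty$.

We describe the games by finite programs acting on finitely many *tokens*. These are points of $\mathbb R/\mathbb Z$, one of which stays at $0$. The arc $(x,x')$ has length $|x,x'|=\{x'-x\}$. An instruction may

- let a player choose among finitely many options, or place a token anywhere;
- copy a token, or test the cyclic order of the tokens, including equalities;
- stop with payoff $|x,x'|$ or $\pm\infty$.

Such programs are implemented by the wrapping technique of [HKPV98]. A token $x$ has a clock that is reset whenever the total time is congruent to $x$ modulo $1$. Time advances in sweeps of length $1$. In a sweep, a player repeatedly chooses a delay in $(0,1]$. A move of duration zero then checks that some token clock equals $1$ and none exceeds $1$, and resets those equal to $1$. A violation gives that player the worst payoff.

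During a sweep, the finite control sees the order of the tokens. Copying takes one extra reset. Placing takes one extra reset at a moment chosen by the placing player, who runs that sweep and may make one extra stop. To pay $|x,x'|$, we reset a separate clock $y_1$ at $x$ and stop on reaching $x'$. Every instruction takes at least one move and at most a constant number of moves.

### 6.1. Rational Exponents

Consider a finite nondeterministic automaton in which some transitions are marked. For a word $w$, let $c(w)$ be the largest number of marks on a path labelled by a factor of $w$. Put $J(n)=\min_{|w|=n}c(w)$.

**Lemma 6.1.** *For all integers $1\le p\le q$, some automaton has $J(n)=\Theta(n^{p/q})$.*

*Proof.* Take the alphabet $\{1,\dots,q\}$ and its cyclic intervals $S_1,\dots,S_q$ of size $p$. Each letter lies in exactly $p$ of them. Let $g_i(w)$ be the largest number of cut positions in $\{0,\dots,|w|\}$ such that the largest letter between any two consecutive cuts lies in $S_i$. An automaton can store $i$ and the largest letter since the last cut, and mark the cuts. For this automaton, $c(w)$ differs from $\max_i g_i(w)$ by at most $1$.

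We show by induction that $\prod_i g_i(w)\ge(|w|+1)^p$. This holds for the empty word. Otherwise, split $w=w_1bw_2b\cdots w_l$ at all occurrences of its largest letter $b$. Then $g_i(w)=\sum_j g_i(w_j)$ if $b\in S_i$, and $g_i(w)=\max_j g_i(w_j)$ if not. Hölder's inequality for the $p$ sums gives
$$\prod_i g_i(w)\ge\Big(\sum_j\prod_i g_i(w_j)^{1/p}\Big)^p\ge\Big(\sum_j(|w_j|+1)\Big)^p=(|w|+1)^p.$$
Hence $J(n)=\Omega(n^{p/q})$.

For the upper bound, let $u^{(0)}$ be empty and $u^{(b)}=(u^{(b-1)}b)^{l-1}u^{(b-1)}$. The word $u^{(q)}$ has length $l^q-1$, and $g_i(u^{(q)})=l^p$ for all $i$. ∎

*Proof of Theorem 2.4.* Fix such an automaton and $D\in\{1,2,\dots\}\cup\{\infty\}$. The game has one register for each automaton state. A register holds an arc and a *rank*, which lies in $\{0,\dots,D\}$ for finite $D$ and is always $\infty$ otherwise.

To *cut* a register of rank $\rho\ge1$, Player 0 divides its arc into two parts. Player 1 keeps either the first part with rank $\rho$, or the second part with rank $\rho-1$. A cut does nothing at rank $0$.

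Player 0 first chooses a base arc, which is put into all registers with rank $D$. She then plays letters one at a time. After each letter, Player 1 refills all registers. For each state he takes either the base arc with rank $D$, or the previous content of the register of a predecessor under this letter. If the transition he uses is marked, the new content is cut. Between letters, he may stop with the length of any stored arc as payoff.

Let $\Gamma_\rho(j)=\sum_{i\le\rho}\binom ji$. Then $\Gamma_\rho(0)=\Gamma_0(j)=1$ and $\Gamma_\rho(j+1)=\Gamma_\rho(j)+\Gamma_{\rho-1}(j)$. Fix $n$, and put $J=J(n)$ and $\varepsilon=1/\Gamma_D(J)$. For a register, let $j$ be the number of marks on the path along which its content has travelled.

Player 0 can choose a base arc of length $1/2$ and a word $w$ of length $n$ with $c(w)=J$. By the recurrence, she can keep every stored length at least $\frac\varepsilon2\Gamma_\rho(J-j)$. Thus $a_n\ge\varepsilon/2$.

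Player 1 can refill each register so as to maximise $j$. By the same recurrence, he can keep every stored length at most $\varepsilon\Gamma_\rho(J-j)$ until some register has $j=J$. This happens within $n$ letters, and he then stops. Thus $a_{Cn}\le\varepsilon$ for a constant $C$.

These bounds tend to $0$, and Player 0 can always secure $0$, so $a=0$. For $D=\infty$ we have $\Gamma_D(J)=2^J$ and $T(m)=\Theta(m^{q/p})$. For finite $D$ and $p=1$ we have $\Gamma_D(J)=\Theta(n^{D/q})$ and $T(m)=\Theta(2^{mq/D})$. ∎

### 6.2. Intermediate Growth at an Irrational Value

Let $\alpha=(\sqrt5-1)/2$, and let $F_0=0$, $F_1=1,\dots$ be the Fibonacci numbers. We use the standard facts
$$F_i\alpha=F_{i-1}-(-\alpha)^i,\qquad F_i\le\alpha^{-i}\qquad(i\ge1).\tag{5}$$
For $j\ge1$, the distance from $j\alpha$ to the nearest integer $p$ is at least $1/(3j)$, because $|p-j\alpha|(p+j/\alpha)=|p^2+pj-j^2|\ge1$.

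In our game, Player 0 repeatedly proposes arcs. If an arc is too short, Player 1 takes its length as the payoff. If it is longer than $\alpha$, he can expose this in an audit. The audit needs counters, and these are built from further arcs that she proposes.

**Splitting.** A *claim* consists of an integer $q\ge1$ and an arc $(x,x')$. Its *weight* is $w=\lfloor q\alpha\rfloor+|x,x'|$. If $q=1$, the game stops with payoff $|x,x'|$. Otherwise $q$ is decomposed as $q'+q''$ by one of the rules
$$F_j=F_{j-1}+F_{j-2}\quad(j\ge3),\qquad F_j-1=F_{j-1}+(F_{j-2}-1)\quad(j\ge6\text{ even}),$$
where $F_4-1$ is read as $F_3$. Only numbers of these forms will occur.

Player 0 places a token $x''$, which gives the claims $(q',(x,x''))$ and $(q'',(x'',x'))$. Their weights must add up to $w$, or the payoff is $-\infty$. Player 1 then selects one of the two claims. The condition on the weights says that
$$|x,x''|+|x'',x'|=|x,x'|+\kappa,\qquad \kappa=\lfloor q\alpha\rfloor-\lfloor q'\alpha\rfloor-\lfloor q''\alpha\rfloor.$$
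This is a condition on the cyclic order. By (5), $\kappa=1$ for the first rule with $j$ odd, and $\kappa=0$ otherwise. So splitting can be programmed with a counter that holds $j$.

**Lemma 6.2.** *In the splitting game, if $w\le q\alpha$, Player 1 can keep the payoff at most $\alpha$. If $w\ge q\xi$ and $\lfloor j\xi\rfloor=\lfloor j\alpha\rfloor$ for $1\le j\le q$, Player 0 can secure $\xi$.*

*Proof.* Since weights add up, Player 1 can always select a claim that satisfies his inequality.

Her inequality says that $\{q'\xi\}+\{q''\xi\}\le|x,x'|+\kappa$, and the right side is less than $2$. So there are $\lambda'\in[\{q'\xi\},1)$ and $\lambda''\in[\{q''\xi\},1)$ with sum $|x,x'|+\kappa$. With $x''=x+\lambda'$, both new claims satisfy her inequality. ∎

**Steps.** In a *forward step* on a token $x$, Player 0 places $x'$ and thereby proposes the arc $(x,x')$. In a *backward step* she proposes $(x',x)$. Player 1 has three options. He may stop with the length of the arc as payoff. He may accept, which moves $x$ to $x'$. Or he may *challenge*, which abandons the current computation and starts an audit of this arc.

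The game begins with one forward step. Accepting this first step pays $\infty$.

**Counters.** Let $W$ be a closed arc containing $0$, called the *window*. A counter is a token, initially at $0$. It tests as zero if it lies in $W$. An increment is a forward step, and the game stops with payoff $\infty$ if this step ends in $W$.

To decrement a non-zero counter $x$, make one backward step and put an auxiliary token at $0$. While $x\notin W$, step $x$ backward and the auxiliary token forward. Finally, copy the auxiliary token to $x$. Rebuilding the counter in this way prevents errors from accumulating.

**Audits.** An audit of an arc has three stages.

1. Player 1 chooses a window, all counters are set to zero, and he counts up to an even number $i\ge4$ of his choice.
2. A fixed counter program, which preserves $i$, computes $\lfloor i^\gamma\rfloor$ in polynomial time and doubles the number $1$ that many times. This takes $2^{\Theta(i^\gamma)}$ counter operations.
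3. Splitting is played from $q=F_i-1$ and the complementary arc.

Let $B(i)=2^{O(i^\gamma)}$ bound the counter values in a correct execution. Choose $i_0>4$ such that $12B(i)^2\alpha^{i-2}<1$ for all $i\ge i_0$. For even $i$ with $4\le i<i_0$, Player 1 may also go directly to the third stage, with the index kept in the finite control.

If the audited arc has length $\ell\in(0,1)$, then by (5) the first claim has weight
$$w=F_{i-1}-\ell.\tag{6}$$

*Proof of Theorem 2.5.* We first consider Player 0. Suppose that all her steps have the same length $\xi$. Then a counter with value $j$ is at $j\xi$, and none of $\xi,\dots,j\xi$ lies in $W$. The counters therefore work correctly for every window, unless the game stops with payoff $\infty$. Taking $\xi=\alpha$, equations (5) and (6) and Lemma 6.2 show that $a\ge\alpha$.

Against such a strategy, the third stage can be reached within $n$ moves only with $i\le h$, for some even $h=O((\log n)^{1/\gamma})$ with $h\ge i_0$. Let
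$$\xi=F_{h-1}/F_h=\alpha+\alpha^h/F_h.$$
For $1\le j<F_h$ we have $0<j\xi-j\alpha<\alpha^h\le1/F_h\le\{j\xi\}$, so $\lfloor j\xi\rfloor=\lfloor j\alpha\rfloor$. For even $i\le h$ we have $\xi\le F_{i-1}/F_i$, so (6) gives $w\ge(F_i-1)\xi$. By Lemma 6.2,
$$a_n\ge\xi\ge\alpha+\alpha^{2h}.\tag{7}$$

Now we consider Player 1, and fix $m$. Call $\ell-\alpha$ the *excess* of a step of length $\ell$. He stops at any step with excess at most $2^{-m}$. Otherwise he challenges the first step, and every later step whose excess is more than twice that of the arc under audit. He accepts all other steps. There are at most $m+1$ audits.

For an audited arc with excess $\delta$, he chooses the least even $i\ge4$ with $\alpha^i\le\delta$. Then $i=O(m)$, and (5) and (6) give $w\le(F_i-1)\alpha$. If $i<i_0$, he goes directly to the third stage.

Otherwise $\delta<\alpha^{i-2}$. He puts $B=B(i)$ and chooses $W=[-2B\delta,2B\delta]$. Every accepted step has excess in $(0,2\delta]$. As long as the execution has been correct, a token that should be at $j\alpha$ has been moved from $0$ by at most $B$ forward and at most $B$ backward steps. Their errors have opposite signs, so the token is within $2B\delta$ of $j\alpha$. For $1\le j\le B$, the distance of $j\alpha$ from the integers is at least $1/(3B)>4B\delta$. The token therefore lies in $W$ exactly if $j=0$, and the execution remains correct.

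Each counter operation takes $O(B)$ moves, so each audit takes $2^{O(m^\gamma)}$ moves. In the last audit he either stops at a short step or, by Lemma 6.2, obtains a payoff of at most $\alpha$. Hence $a_n\le\alpha+2^{-m}$ for some $n=2^{O(m^\gamma)}$.

This shows that $a=\alpha$ and $T(m)\le2^{O(m^\gamma)}$. By (7), $a_n-\alpha\le2^{-m}$ forces $h=\Omega(m)$, and thus $\log n=\Omega(m^\gamma)$. ∎

## 7. Conclusions and Future Work

It remains to assemble the proof of Theorem 2.3.

*Proof of Theorem 2.3.* Normalise to $a=0$, and suppose that the instance is not of finite type. By Lemmas 5.2(a) and 5.3, $T(m)=\Omega(m)$. If the hypothesis of Lemma 5.2(b) holds for some $N$ and $n$, then Lemma 5.3 gives $T(m)=2^{\Omega(m)}$. Together with Lemma 3.1, this is the exponential type.

Otherwise $a_n\le\beta/N$ whenever $N\ge2$ and $n\ge C_0(\log N)^M$. Taking $N=\lceil\beta2^m\rceil$ gives $T(m)=O(m^M)$, which is the polynomial type. By Lemma 5.4, solving two link games determines the type in exponential time.

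For hardness we use countdown games, whose winner is EXPTIME-complete to determine [JSL08]. These are games on one clock, in which moves take prescribed positive integer times, written in binary, and Player 0 tries to reach a given total exactly. When such a game ends, reset all clocks. Enter a fixed game of exponential type from Theorem 2.4 if she has won, and a fixed game of polynomial type if she has lost. The value of $\psi^*$ is $0$. Since the countdown has bounded length, the type is exponential if she has a winning strategy in it, and polynomial otherwise. ∎

At a rational value, fixed-point iteration thus falls into three separated regimes, whatever the nesting of fixed points. Theorem 2.5 shows that the gap between polynomial and exponential cost fails without the assumption on the value.

Two questions remain open here. First, we have realised all rational exponents, but we have not shown that every instance with rational value has an exponent. Does $\log T(m)/\log m$ in the polynomial case, or $\log_2 T(m)/m$ in the exponential case, always converge to a rational number? This would be a two-player analogue of [CDZ14]. Second, a stable set describes the reason for slow convergence in finite terms. It would be useful to know whether it can also be used to accelerate the iteration.
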